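# Path-Independent Holonomic Gradient Descent and the Fisher-Bingham Integral

Claude

*Autonomous unpublished manuscript*

We ask when Euler's method for a Pfaffian system in several variables can be corrected so that its output does not depend on the path. For one-step schemes with meromorphic coefficients on a uniform grid, we give a necessary and sufficient local condition along each singular hypersurface. We show that no such scheme exists for the Fisher-Bingham integral on $S^n$ as a function of its matrix and vector parameters. For a diagonal matrix parameter we construct an explicit path-independent scheme of size $2n+2$, on a grid with mesh of order $h$ in the vector and $h^2$ in the eigenvalues.

## 1 Introduction

The holonomic gradient descent of Sei et al. [1] minimizes a function $g(z_1,\dots,z_d)$ without evaluating it afresh at each point. It uses a *Pfaffian system for $g$*. This is an integrable system

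$$\frac{\partial G}{\partial z_i}=P_i(z)\,G,\qquad i=1,\dots,d, \tag{1}$$

with rational $m\times m$ matrices $P_i$, which has a solution whose first entry is $g$. The vector $G$ is computed once and then carried along by a difference scheme $G(z+v_i)=A_i(z,h)G(z)$, where $v_i$ is a small step. The implementation in [1] moves parallel to the axes of a grid by the Runge-Kutta method.

In several variables many paths lead to the same grid point. They all give the same result, for every initial vector, exactly when

$$A_j(z+v_i,h)\,A_i(z,h)=A_i(z+v_j,h)\,A_j(z,h)\quad\text{for all } i,j. \tag{2}$$

We then call the scheme *path-independent*. Without (2), the quantity that the descent decreases need not be a function of the point. For example, Euler's method for $g=e^{z_1z_2}$ has $A_1=1+hz_2$ and $A_2=1+hz_1$, and the two sides of (2) differ by $h^3(z_2-z_1)$. This defect can be removed by adding terms of higher order to the $A_i$. We ask when such a repair is possible.

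In Section 2 we answer the question locally along each hypersurface, in every rank, for meromorphic one-step schemes on a uniform grid. A repair exists exactly when the singularity is apparent, or the system is locally equivalent to an ordinary differential equation in one integer linear form. We also prove a necessary condition for unequal meshes and for nonresonant multistep schemes.

In Section 3 we construct a path-independent Euler method for the Fisher-Bingham integral with a diagonal matrix parameter. In Section 4 we show that both restrictions of this construction are needed: the grid cannot be uniform, and no off-diagonal direction can be added. Section 5 applies the scheme to maximum likelihood estimation. Standard facts are collected in the Appendix.

Condition (2) is the zero curvature condition of discrete integrable systems [8]. For a fixed mesh, its rational solutions of size one are described by the Ore-Sato theorem (see [7]). Sabbah [5] showed that the polar locus of a holonomic difference system lies on hyperplanes with rational normals. Our argument with orbits of divisors is in the spirit of these results. They do not control the limit $h\to0$, in which a change of basis may degenerate, and Lemma 2 supplies this control.

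Section 3 uses the classical method for contiguity relations of Euler and Barnes integrals [6], [10]. Such relations have been used in the holonomic gradient method for parameters that are discrete from the start [9]. The later work on the Fisher-Bingham integral [2], [4] uses general numerical solvers. To our knowledge, path independence of the holonomic gradient descent has not been studied.

## 2 Path-Independent Schemes for Holonomic Functions

A *grid* is given by steps $v_i=h^{k_i}e_i(h)$, $i=1,\dots,d$. Here the $k_i$ are positive integers, the $e_i(h)$ are real polynomial vectors, and the $e_i(0)$ form a basis of $\mathbf R^d$. We use this basis for the coordinates $z_i$. The grid is *uniform* if $v_i=h\,e_i(0)$. A *grid hyperplane* is a hyperplane $a\cdot z=c$ with $a\in\mathbf Z^d\setminus\{0\}$ and $c\in\mathbf C$.

For a meromorphic germ $f(z,h)$ at $(z_0,0)$, we write $f=O(h^k)$ if $f$ vanishes to order at least $k$ along $h=0$. If $f=O(1)$, then $\bar f$ denotes its restriction to $h=0$. A *scheme* for (1) near $z_0\in\mathbf C^d$ consists of matrices of such germs with

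$$A_i=I+h^{k_i}P_i+O(h^{k_i+1}). \tag{3}$$

Every explicit or implicit Runge-Kutta method and every Taylor method gives a scheme with rational entries. The exact propagator and exponential integrators are in general not meromorphic at the poles of $P_i$.

Let $H\subset\mathbf C^d$ be an irreducible algebraic hypersurface. We call $H$ *apparent* if (1) has a meromorphic fundamental matrix near some point of $H$.

**Theorem 1.** *On a uniform grid, the system (1) has a path-independent scheme near some point of $H$ if and only if one of the following holds.*

1. *$H$ is apparent.*
2. *$H$ is a grid hyperplane $\ell=c$, where $\ell=a\cdot z$, and near some point of $H$ a meromorphic substitution $G=U\tilde G$ turns (1) into $d\tilde G=Q(\ell)\,\tilde G\,d\ell$. Here $Q$ is a meromorphic matrix in one variable.*

We also consider methods that store extra values. A *multistep scheme* on a uniform grid consists of invertible meromorphic $M\times M$ matrices $A_i=O(1)$ and an $M\times m$ starting matrix $E=O(1)$. We require that $\bar E$ have rank $m$ and that

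$$A_iE=E(z+v_i,h)\,(I+hP_i)+O(h^2). \tag{4}$$

It is *nonresonant along $H$* if, for some constants $\kappa_i$, the characteristic polynomial of $\sum\kappa_i(\bar A_i-I)$ is $X^m\chi(X)$, where $\chi(0)$ vanishes on no branch of $H$. This holds, for example, when the $\bar A_i$ are commuting constant matrices and their joint eigenvalue $(1,\dots,1)$ has algebraic multiplicity $m$.

**Theorem 2.** *Suppose that $H$ is not apparent, and that near some point of $H$ there is either*

1. *a path-independent scheme on an arbitrary grid, or*
2. *a path-independent multistep scheme on a uniform grid, nonresonant along $H$.*

*Then $H$ is a grid hyperplane.*

We need some notation. Fix $z_0\in H$, and let $p(z)$ be an irreducible germ defining a branch of $H$ at $z_0$. Let $B$ be the localization of $\mathbf C\{z-z_0,h\}$ at the prime ideal $(h,p)$. It is a regular local ring of dimension two.

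The primes of height one in $B$ are $(h)$ and the ideals $(q)$, where $q$ is irreducible, $\bar q\neq0$, and $p$ divides $\bar q$. We denote the set of these $(q)$ by $\mathcal Q$. The ring $B_{(h)}$ consists of the germs that are $O(1)$. The ring $B/hB$ consists of the meromorphic germs in $z$ with no pole along $p=0$.

For $\gamma\in\mathbf Z^d$, put $v_\gamma=\sum\gamma_iv_i$ and $(\sigma_\gamma f)(z,h)=f(z+v_\gamma,h)$. We write $\sigma_i$ for the shift by $v_i$. These maps are the identity modulo $h$, so they act on $B$ and permute $\mathcal Q$. Let $\Gamma_q\subset\mathbf Z^d$ be the stabilizer of $(q)$. Under (2), let $A_\gamma$ be the product of the matrices along any path from $z$ to $z+v_\gamma$.

The theorems rest on two lemmas, which we prove afterwards.

**Lemma 1.** *If $H$ is not a grid hyperplane, then every $\Gamma_q$ has rank at most $d-2$. If the grid is uniform and $H=\{a\cdot z=c\}$ is a grid hyperplane, then every $\Gamma_q$ either has rank at most $d-2$ or equals $\Gamma_0=\{\gamma: a\cdot\gamma=0\}$.*

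**Lemma 2.** *Let invertible meromorphic matrices $A_i=O(1)$ of size $M$ satisfy (2).*

1. *If $H$ is not a grid hyperplane, there is $U\in GL_M(B_{(h)})$ such that all $\sigma_i(U)A_iU^{-1}$ have entries in $B$.*
2. *Suppose that the grid is uniform, $H$ is a grid hyperplane, and $A_i=I+O(h)$. Then there is $U\in GL_M(B_{(h)})$ such that $\sigma_\gamma(U)A_\gamma U^{-1}$ has entries in $B$ for all $\gamma\in\Gamma_0$.*

*Proof of Theorem 2.* Assume that $H$ is not a grid hyperplane, and take $U$ from Lemma 2. We show that $H$ is apparent.

In case 1 we have

$$\sigma_i(U)A_iU^{-1}=I+h^{k_i}P_i'+O(h^{k_i+1}),\qquad P_i'=\Big(\frac{\partial\bar U}{\partial z_i}+\bar UP_i\Big)\bar U^{-1}. \tag{5}$$

Since $B\cap h^kB_{(h)}=h^kB$, the $P_i'$ have no pole along $p=0$. They are the matrices of the system satisfied by $\bar UG$. This system has a holomorphic fundamental matrix at a general point of $p=0$. Hence $H$ is apparent.

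In case 2, replace $A_i$ by $\sigma_i(U)A_iU^{-1}$ and $E$ by $UE$. The hypotheses are preserved, and the $A_i$ now have entries in $B$. By (2) the $\bar A_i$ commute. Put $J=\sum\kappa_i(\bar A_i-I)$. Since $\chi(0)$ is a unit of the discrete valuation ring $B/hB$, we have

$$(B/hB)^M=\ker J^m\oplus\ker\chi(J).$$

Both summands are stable under the $\bar A_i$, and the first has rank $m$. By (4), $\bar A_i\bar E=\bar E$, so the columns of $\bar E$ span the first summand over the fraction field.

Make a change of basis over $B/hB$, independent of $h$, adapted to this decomposition. Then each $\bar A_i$ is block diagonal with first block $I_m$, and $\bar E=\binom W0$ with $W$ invertible. Write $A_i=\bar A_i+hA_i^{(1)}+O(h^2)$. The coefficient of $h$ in the first $m$ rows of (4) gives

$$(A_i^{(1)})_{11}\,W=\frac{\partial W}{\partial z_i}+WP_i .$$

Thus $WG$ satisfies a system with no pole along $p=0$, and $H$ is apparent. Q.E.D.

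*Proof of Theorem 1.* Suppose that a path-independent scheme exists and that $H$ is not apparent. By Theorem 2, $H$ is a grid hyperplane $\ell=c$. Choose linear coordinates $(\ell,\xi_1,\dots,\xi_{d-1})$ in which the $\partial/\partial\xi_j$ form a basis of $\Gamma_0$.

We have $A_\gamma=I+h\sum\gamma_iP_i+O(h^2)$. By Lemma 2(2) and the computation (5), a meromorphic substitution makes the matrices of the $\partial/\partial\xi_j$ holomorphic near a general point of $H$. These $d-1$ equations have a holomorphic fundamental matrix with $\ell$ as a parameter. Using it as a second substitution, we make their matrices zero. By integrability, the matrix of $\partial/\partial\ell$ is then independent of $\xi$. This is condition 2.

Conversely, assume condition 2. Define $E_k(\ell)$ for all $k\in\mathbf Z$ by

$$E_0=I,\qquad E_{k+1}(\ell)=\big(I+hQ(\ell+kh)\big)E_k(\ell).$$

Then $E_{j+k}(\ell)=E_j(\ell+kh)E_k(\ell)$ and $E_k=I+khQ+O(h^2)$. Hence

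$$A_i=U(z+v_i)\,E_{a_i}(\ell)\,U(z)^{-1} \tag{6}$$

satisfies (2) and (3). Under condition 1, use (6) with $Q=0$ and with $U$ a meromorphic fundamental matrix. Q.E.D.

*Proof of Lemma 1.* Let $0\ne\gamma\in\Gamma_q$, and let $\mathfrak n$ be the maximal ideal of $\mathbf C\{z-z_0,h\}$. Since $v_\gamma=O(h)$, the class of $q(z+\tau v_\gamma,h)$ modulo $(q)+\mathfrak n^k$ is a polynomial in $\tau$. It vanishes at all integers, so it vanishes identically. By Krull's intersection theorem,

$$q(z+\tau v_\gamma,h)\in(q)\quad(\tau\in\mathbf C),\qquad v_\gamma\cdot\nabla q\in(q).$$

The first relation shows that $\mathbf Z^d/\Gamma_q$ is torsion free.

Let $k$ be the least $k_i$ with $\gamma_i\neq0$. Then $v_\gamma=h^k(\gamma^*+O(h))$, where the integer vector $\gamma^*$ keeps the entries $\gamma_i$ with $k_i=k$ and has zeros elsewhere. Divide the second relation by $h^k$ and put $h=0$. We get $\gamma^*\cdot\nabla\bar q\in(\bar q)$.

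Write $\bar q=p^eb$ with $e\geq1$ and $p\nmid b$. It follows that $p$ divides $\gamma^*\cdot\nabla p$. Thus $\gamma^*$ is tangent to the branch $p=0$ at all its smooth points.

Filtering $\Gamma_q$ by $k$, we see that the vectors $\gamma^*$ span a space whose dimension is the rank of $\Gamma_q$. If this rank is at least $d-1$, then the branch, and hence $H$, is a grid hyperplane. On a uniform grid $\gamma^*=\gamma$, so $\Gamma_q\subset\Gamma_0$. If their ranks agree, they are equal because $\mathbf Z^d/\Gamma_q$ is torsion free. Q.E.D.

*Proof of Lemma 2.* On meromorphic row vectors put $T_\gamma(\xi)=\sigma_\gamma(\xi)A_\gamma$, and let $T_i$ correspond to the step $v_i$. By (2), this is a semilinear action of $\mathbf Z^d$. We call $B_{(q)}^M$ the standard lattice at $q$. We shall choose a $B_{(q)}$-lattice $L_q$ for each $q\in\mathcal Q$, standard for all but finitely many $q$.

Join $q$ to $\sigma_iq$ by an edge. Call the edge *bad* if $T_i$ does not map the standard lattice at $q$ onto that at $\sigma_iq$. The matrices $A_i^{\pm1}$ have finitely many polar divisors, so there are finitely many bad edges. On an orbit without bad edges we keep the standard lattices.

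Consider one of the finitely many other orbits, and suppose that its stabilizer has rank at most $d-2$. The orbit is a Cayley graph of $\mathbf Z^k$ with $k\geq2$. After the bad edges are deleted, one connected component contains all but finitely many vertices (Fact A).

Take finitely many generators $\gamma$ of the stabilizer. Choose $q_0$ in that component such that the corresponding $A_\gamma^{\pm1}$ have no pole at $q_0$. Then the stabilizer preserves the standard lattice at $q_0$, and

$$L_{\sigma_\gamma q_0}=T_\gamma\big(B_{(q_0)}^M\big),\qquad\gamma\in\mathbf Z^d,$$

is well defined. These lattices are permuted by all $T_\gamma$, and they are standard throughout the component.

By Lemma 1, this treats every orbit in case 1. In case 2 there may also be orbits with stabilizer $\Gamma_0$. Such an orbit is infinite, and $\Gamma_0$ preserves the standard lattice at all but finitely many of its primes. At each exceptional prime, take the image under a suitable $T_\gamma$ of the standard lattice at a nonexceptional prime. It is preserved by $\Gamma_0$, because the action is commutative.

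Now put

$$L=B_{(h)}^M\cap\bigcap_{q\in\mathcal Q}L_q .$$

By Fact B, $L$ is a free $B$-module and $L_{(h)}=B_{(h)}^M$. A basis of $L$ therefore forms the rows of a matrix $U\in GL_M(B_{(h)})$. Since $A_i=O(1)$, we have $T_iL\subset L$ in case 1. Likewise $T_\gamma L\subset L$ for $\gamma\in\Gamma_0$ in case 2. These inclusions are the assertions. Q.E.D.

In rank one the local criterion gives a global one. It is a differential counterpart of the Ore-Sato theorem.

**Proposition 1.** *Let $dg/g$ be rational. The system of size one for $g$ has a rational path-independent scheme on a uniform grid if and only if*

$$g=f(z)\prod_kg_k(a_k\cdot z),$$

*where the product is finite, $a_k\in\mathbf Z^d$, and $f$ and the $g_k'/g_k$ are rational.*

*Proof.* If $g$ has this form, multiply the schemes (6) for its factors.

Conversely, apply Theorem 1 to each polar divisor of $dg/g$. An apparent divisor $p=0$ is removed by subtracting an integer multiple of $dp/p$. Any other is a grid hyperplane $\ell=c$. It is removed by subtracting a form $Q(\ell)\,d\ell$, with $Q$ a polynomial in $1/(\ell-c)$. What remains is the differential of a polynomial, and every polynomial is a linear combination of powers of integer linear forms. Q.E.D.

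**Example 1.** On the standard uniform grid, $e^{z_1z_2}$ has a rational path-independent scheme, because $4z_1z_2=(z_1+z_2)^2-(z_1-z_2)^2$. So does $(z_1+2z_2)^{1/2}$. The systems of size one for $(z_1+\sqrt2z_2)^{1/2}$, $(z_1^2+z_2^2)^{1/2}$ and $e^{z_2/z_1}$ have none.

## 3 A Discrete Fisher-Bingham Integral

Fix $n\geq1$ and $r>0$, and put $N=n+1$. The Fisher-Bingham integral is

$$F(x,y)=\int_{S^n(r)}\exp(t^Txt+yt)\,|dt|,$$

where $x$ is a symmetric $N\times N$ matrix and $y$ is a row vector. We write $\partial_i=\partial/\partial y_i$. In this section $x=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. By [1, Theorem 2], $F$ is annihilated by $\partial/\partial\lambda_i-\partial_i^2$ and by

$$\sum_i\partial_i^2-r^2,\qquad 2(\lambda_j-\lambda_i)\partial_i\partial_j+y_j\partial_i-y_i\partial_j . \tag{7}$$

For a vector $G=(u_1,\dots,u_N,w_1,\dots,w_N)^T$ and $i\neq j$, put

$$p_{ij}=\frac{y_iu_j-y_ju_i}{2(\lambda_j-\lambda_i)},\qquad q_{ij}(h)=\frac{y_iw_j-u_i-y_jp_{ij}}{2(\lambda_j-\lambda_i)-h^2}.$$

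Take $u_j=\partial_jF$ and $w_j=\partial_j^2F$. The operators (7) and their derivatives give $r^2F=\sum w_j$ and

$$\partial_iu_i=w_i,\quad \partial_iu_j=p_{ij},\quad \partial_iw_j=q_{ij}(0),\quad \partial_iw_i=r^2u_i-\sum_{j\ne i}q_{ij}(0). \tag{8}$$

We write (8) as $\partial_iG=P_iG$. Together with

$$\partial G/\partial\lambda_i=(\partial_iP_i+P_i^2)\,G, \tag{9}$$

it forms a system of size $2n+2$, which is the holonomic rank found in [3].

Our scheme is Euler's method with two changes. We use $q_{ij}(h)$ in place of $q_{ij}(0)$, and we deform the relation $r^2F=\sum w_j$. Define rational functions of an auxiliary variable $s$ by

$$\mu_j=\frac{y_j}{2(s-\lambda_j)},\qquad \nu_j=\frac{1+y_j\mu_j}{2(s-\lambda_j)+h^2},\qquad C_j(s)=\prod_{k\neq j}(1-h^2\nu_k).$$

The deformed relation is

$$r^2F=\sum_j(b_ju_j+c_jw_j),\qquad c_j=C_j\Big(\lambda_j-\frac{h^2}2\Big),\quad b_j=y_j\,\frac{C_j(\lambda_j)-c_j}{h^2}. \tag{10}$$

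Note that $c_j=1+O(h^2)$ and $b_j=O(h^2)$. Let $v_i^\pm$ be the step

$$y_i\mapsto y_i\pm h,\qquad \lambda_i\mapsto\lambda_i-h^2/2 .$$

**Algorithm 1.** (The step $v_i^\pm$.)

Input: $G=(u,w)$ at $z=(\lambda,y)$. Output: $G'=(u',w')$ at $z+v_i^\pm$.

1. Compute $F$ from (10) at $z$.
2. Put $F'=F\pm hu_i$ and $u_i'=u_i\pm hw_i$.
3. For $j\neq i$, put $u_j'=u_j\pm hp_{ij}$ and $w_j'=w_j\pm hq_{ij}(h)$.
4. Determine $w_i'$ from (10) at $z+v_i^\pm$.

We write $G'=A_i^\pm G$. A backward step uses the inverse matrix. The vectors $v_i^+$ and $v_i^++v_i^-$ form a grid in the sense of Section 2, with exponents $1$ and $2$.

The scheme has an exact solution. Let $0<h<1/r$. On the cube $|t_j|<1/h$ put

$$\Phi=-\frac1{h^2}\sum_j\log(1-h^2t_j^2),\qquad W=\prod_j(1-h^2t_j^2)^{-\lambda_j/h^2-1}\Big(\frac{1+ht_j}{1-ht_j}\Big)^{y_j/(2h)}.$$

We replace the sphere by the level set of $\Phi$

$$S_h=\Big\{t:\ \prod_j(1-h^2t_j^2)=1-h^2r^2\Big\},$$

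and define

$$\langle f\rangle=2r\int_{S_h}f\,W\,\frac{|dt|}{|\nabla\Phi|},\qquad F_h=\langle1\rangle,\qquad G_h=\big(\langle t_j\rangle,\langle t_j^2\rangle\big)_{j=1}^N .$$

We call $F_h$ the *discrete Fisher-Bingham integral*.

**Theorem 3.**

1. *Algorithm 1 is a rational path-independent scheme for the system (8), (9). Its matrices have the form $A_i^\pm=I\pm hD_i$, with $D_i=P_i+O(h^2)$.*
2. *For $0<h<1/r$, the functions $F_h$ and $G_h$ satisfy (10) and the recurrences of Algorithm 1 exactly, wherever the denominators are nonzero.*
3. *As $h\to0$, $F_h$ and $G_h$ differ from $F$ and $(\partial_jF,\partial_j^2F)_j$ by $O(h^2)$, uniformly on bounded sets of $(\lambda,y)$.*

*Proof.* Put $\alpha_j^\pm=(s-\lambda_j)/h^2\pm y_j/(2h)$. For large real $s$, define $K=\prod K_j$ by

$$K_j=\int_{-1/h}^{1/h}(1+ht)^{\alpha_j^+-1}(1-ht)^{\alpha_j^--1}dt=\frac{2^{\alpha_j^++\alpha_j^--1}}{h}\,\frac{\Gamma(\alpha_j^+)\Gamma(\alpha_j^-)}{\Gamma(\alpha_j^++\alpha_j^-)} .$$

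The step $v_j^\pm$ raises $\alpha_j^\pm$ by one and fixes $\alpha_j^\mp$. So it multiplies $K_j$ by $1\pm h\mu_j$. The shift $s\mapsto s+h^2$ raises both by one. So it multiplies $K_j$ by

$$1-h^2\nu_j=\frac{4(s-\lambda_j)^2-h^2y_j^2}{2(s-\lambda_j)\big(2(s-\lambda_j)+h^2\big)} . \tag{11}$$

Put $R=\prod_j(1-h^2\nu_j)$. On rational functions $\varphi(s;z)$ define

$$T_i^\pm\varphi=(1\pm h\mu_i)\,\varphi(s;z+v_i^\pm),\qquad \Psi\varphi=R\,\varphi(s+h^2;z)-(1-h^2r^2)\varphi .$$

Multiplication by $K$ turns the $T_i^\pm$ into shifts, and $\Psi$ into a shift minus a constant. Hence these operators commute.

Direct calculation gives, for $j\neq i$,

$$T_i^\pm1=1\pm h\mu_i,\qquad T_i^\pm\mu_i=\mu_i\pm h\nu_i, \tag{12}$$

$$\mu_i\mu_j=\frac{y_i\mu_j-y_j\mu_i}{2(\lambda_j-\lambda_i)},\qquad \mu_i\nu_j=\frac{y_i\nu_j-\mu_i-y_j\mu_i\mu_j}{2(\lambda_j-\lambda_i)-h^2}. \tag{13}$$

We also have the partial fraction expansion

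$$\frac{1-R}{h^2}=\sum_j(b_j\mu_j+c_j\nu_j). \tag{14}$$

Indeed, the left side vanishes at infinity. At the simple poles $\lambda_j$ and $\lambda_j-h^2/2$ it has the same principal parts as $\nu_jC_j$. There we may replace $C_j$ by its linear interpolant

$$c_j+h^{-2}\big(C_j(\lambda_j)-c_j\big)\big(2(s-\lambda_j)+h^2\big).$$

Since $\nu_j\,(2(s-\lambda_j)+h^2)=1+y_j\mu_j$, this proves (14).

We now prove part 1. Let $k=\mathbf C(h,\lambda,y)$ and $\mathcal H=k(s)/\Psi k(s)$. The $T_i^\pm$ induce commuting semilinear bijections of $\mathcal H$.

We claim that the $2N$ classes of $\mu_j,\nu_j$ are linearly independent over $k$. Suppose that $\Psi\varphi$ is a linear combination of these functions. Then every pole of $\Psi\varphi$ is a pole of $R$. By (11), the zeros and poles of $R$ are pairwise incongruent modulo $h^2\mathbf Z$.

Suppose that $\varphi$ has a pole in an algebraic closure of $k$. Let $s_1$ and $s_2$ be its lowest and highest poles in one coset of $h^2\mathbf Z$. If $R$ were regular at $s_2$, then $\Psi\varphi$ would have a pole there. So $s_2$ is a pole of $R$. Hence $R$ is finite and nonzero at $s_1-h^2$, and $\Psi\varphi$ has a pole at $s_1-h^2$. This is a contradiction.

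Thus $\varphi$ is a polynomial. If it were nonzero, then $\Psi\varphi\sim h^2r^2\varphi$ would not vanish at infinity. So $\varphi=0$, and the claim follows.

By (14), $\Psi1=h^2\big(r^2-\sum(b_j\mu_j+c_j\nu_j)\big)$. Therefore $(F,u_j,w_j)=(1,\mu_j,\nu_j)$ satisfies (10) in $\mathcal H$. Its image under $T_i^\pm$ satisfies (10) at $z+v_i^\pm$. By (12) and (13), that image is the output of Algorithm 1.

So the span of the $\mu_j,\nu_j$ is stable under $T_i^\pm$, and $A_i^\pm$ is the matrix of $T_i^\pm$ in this basis. Since the $T_i^\pm$ are commuting bijections, the $A_i^\pm$ are invertible and satisfy (2). The same argument applies when $h$ is a fixed nonzero number.

By (12), $T_i^++T_i^--2$ kills $1$. It therefore kills $\mu_j=h^{-1}(T_j^+-1)1$ and $\nu_j=h^{-2}(T_j^+-1)^21$. Hence $A_i^\pm=I\pm hD_i$ for one matrix $D_i$. Comparing Algorithm 1 with (8) gives $D_i=P_i+O(h)$. Changing the sign of $h$ exchanges $A_i^+$ and $A_i^-$, so $D_i$ is even in $h$. Finally,

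$$A_i^-(z+v_i^+)\,A_i^+(z)=I-h^2(\partial_iP_i+P_i^2)+O(h^3).$$

In view of (9), this is (3) for the step $\lambda_i\mapsto\lambda_i-h^2$. Part 1 is proved.

For part 2, let $f(t)$ be a polynomial, and let $J_f(\rho)$ be the integral of $fW/|\nabla\Phi|$ over $\Phi=\rho$. By the coarea formula, the Laplace transform of $J_f$ is

$$\int fWe^{-s\Phi}dt=K\hat f,$$

where $\hat f$ is a rational function of $s$. The formulas for the shifts of $K_j$ show that $t_j$ has transform $\mu_j$ and that $t_j^2$ has transform $\nu_j$. The map $f\mapsto\hat f$ is multiplicative on factors in different variables.

By uniqueness of the Laplace transform, (13) gives $\langle t_it_j\rangle=p_{ij}$ and $\langle t_it_j^2\rangle=q_{ij}(h)$ for $G=G_h$. In the same way (14) gives (10), because $h^{-2}\big(1-\prod(1-h^2t_j^2)\big)=r^2$ on $S_h$. The step $v_i^\pm$ multiplies $W$ by $1\pm ht_i$. This proves part 2.

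For part 3, write $S_h$ as a radial graph over $S^n(r)$. The graph and the integrands are analytic in $h^2$ near $0$, and at $h=0$ they give the Fisher-Bingham integrals. Q.E.D.

**Remark 1.** For any scheme, the coefficient of $h^{k_i+k_j}$ in (2) is the integrability condition for $P_i$ and $P_j$. So Theorem 3 also proves that the system (8), (9) is integrable.

## 4 Obstructions for the Fisher-Bingham Integral

Let $V$ be a real vector space of symmetric $N\times N$ matrices that contains a matrix with distinct eigenvalues. We take $z=(x,y)\in V\times\mathbf R^N$ as the variables. Let $g=Fe^{-l}$, where $l$ is a linear function of $z$. The target function of [1] has this form.

**Theorem 4.** *Take any Pfaffian system for $g$, of any size, and consider schemes that are meromorphic near $(z,h)=(0,0)$.*

1. *There is no path-independent one-step scheme on a uniform grid.*
2. *If there is a path-independent one-step scheme on some grid, then the matrices in $V$ commute. The same holds if there is a path-independent multistep scheme on a uniform grid that is nonresonant along every component of $\operatorname{disc}x=0$.*

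Here $\operatorname{disc}x$ is the discriminant of the characteristic polynomial of $x$. Commuting real symmetric matrices are simultaneously diagonalizable. Theorems 3 and 4 therefore show that *$V$ lies in a space on which $F$ has a path-independent scheme if and only if $V$ is commutative*. In particular, there is none on the space of all symmetric matrices used in [1], whatever the Pfaffian system and the grid.

**Lemma 3.** *Let $H$ be an irreducible component of $\{\operatorname{disc}x=0\}$ in the complexification of $V\times\mathbf R^N$. Let $P_{y_i}$ be the matrices of $\partial_i$ in a Pfaffian system for $g$. Near no point of $H$ is there an invertible meromorphic matrix $U$ with $\partial_iU=P_{y_i}U$ for all $i$.*

*Proof of Theorem 4.* The restriction of $\operatorname{disc}$ to $V$ is a nonzero homogeneous polynomial of positive degree. So components $H$ exist. Each passes through the origin and is invariant under translations in $y$. By Lemma 3, none is apparent.

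If condition 2 of Theorem 1 held for $H$, then $\ell$ would be independent of $y$. The substitution $U$ would then contradict Lemma 3. This proves part 1.

In part 2, Theorem 2 shows that every $H$ is a grid hyperplane. Hence $\operatorname{disc}|_V$ is a constant times a product of real linear forms. Let $x_0\in V$ have distinct eigenvalues, and let $x_1\in V$ be arbitrary. Then $\operatorname{disc}(x_1+\tau x_0)$ has only real roots.

We finish with an argument going back to Motzkin and Taussky [14]. The eigenvalues of $x_1+\tau x_0$ are simple at nonreal $\tau$, and they are holomorphic near real $\tau$ by Fact D. So they are entire functions of at most linear growth, say $a_j+\tau b_j$.

Choose an orthonormal eigenbasis of $x_0$. First-order perturbation at $\tau=\infty$ shows that the $a_j$ are the diagonal entries of $x_1$. At $\tau=0$ they are the eigenvalues of $x_1$, so $\operatorname{tr}x_1^2=\sum a_j^2$. Hence $x_1$ is diagonal. Q.E.D.

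*Proof of Lemma 3.* Let $k$ be the field of complex rational functions of $x\in V$, and let $\mathcal R=k(y)\langle\partial_1,\dots,\partial_N\rangle$. Let $\mathcal I$ be the left ideal generated by

$$\sum_i\partial_i^2-r^2,\qquad \big(2(x\partial)_j+y_j\big)\partial_i-\big(2(x\partial)_i+y_i\big)\partial_j ,$$

where $\partial=(\partial_1,\dots,\partial_N)^T$. These operators annihilate $F$ by [1, Theorem 2]. We first show that $\mathcal RF\cong\mathcal R/\mathcal I$.

Over an algebraic closure $\bar k$, an orthogonal change of $y$ diagonalizes $x$ and turns the generators into (7). By (8), the monomials $\partial_j,\partial_j^2$ span the quotient. By Remark 1, (8) also defines a module of dimension $2N$. It is generated by $r^{-2}\sum w_j$, and this element is killed by (7). So the quotient has dimension exactly $2N$.

Consider the quotient of the Weyl algebra by (7). Apply the Fourier transform $\partial_i\mapsto t_i$, $y_i\mapsto-\partial/\partial t_i$, and twist by $e^{t^Txt}$. This gives the simple module of Fact C. Its localization is therefore simple, and so is $\mathcal R/\mathcal I$. Since $F\ne0$, we obtain $\mathcal RF\cong\mathcal R/\mathcal I$.

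Next we compute traces. In (8), for each $j\ne i$, the coefficient of $u_j$ in $\partial_iu_j$ and that of $w_j$ in $\partial_iw_j$ both equal $y_i/(2(\lambda_j-\lambda_i))$. The other diagonal entries vanish. Hence

$$\operatorname{tr}P_i=-\theta_iy_i,\qquad \theta_i=\sum_{j\neq i}\frac1{\lambda_i-\lambda_j}.$$

The functions $\partial_jF$ and $(\partial^Tx^e\partial)F$, $0\le e\le n$, form a basis of $\mathcal RF$. Indeed, over $\bar k$ they differ from the basis $(u,w)$ by an orthogonal matrix and a Vandermonde matrix. Both matrices are independent of $y$. So in this basis the traces of the $\partial_i$ form the vector $-y\,\Theta(x)$, where

$$\Theta(x)=\tfrac12\,\pi_x''(x)\,\pi_x'(x)^{-1}$$

and $\pi_x$ is the characteristic polynomial of $x$. The eigenvalues of $\Theta$ are the $\theta_i$.

Let $x$ approach any point of $H$. Some $e\geq2$ eigenvalues tend to a common value $c$, and the others stay away from $c$. Summing over those $e$ eigenvalues, we get

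$$\sum(\lambda_i-c)\,\theta_i=\frac{e(e-1)}2+o(1).$$

Thus $\Theta$ is unbounded near every point of $H$, so it has a pole along $H$.

Suppose now that $U$ exists. Over the field of meromorphic germs, the given system is then a trivial module for $\partial_1,\dots,\partial_N$. The module $\mathcal Rg$ is a subquotient of the module of the system, so it becomes trivial as well (Fact E). The factor $e^{-l}$ is a holomorphic unit, so the same holds for $\mathcal RF$. Taking a determinant, we obtain a nonzero meromorphic germ $\Delta$ with

$$\nabla_y\log\Delta=-y\,\Theta(x).$$

Near a general point of $H$, the germ $\Delta$ is a unit times a power of the equation of $H$. That equation does not involve $y$. So the left side has no pole along $H$, a contradiction. Q.E.D.

**Remark 2.** Failure of (2) affects the computed value of $g$ itself. Suppose that the scheme is rational, and that the entries of $G$ are derivatives of $g$ which are linearly independent over $\mathbf C(z)$. Let $\varepsilon=(1,0,\dots,0)$.

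If the value of $g$ returned unchanged around every closed path, identically in $z$ and $h$, then the matrix of every closed path would fix $\varepsilon$. By conjugation it would fix $\varepsilon A$ for the matrix $A$ of every path from its base point. These rows span, because their difference quotients tend to the rows expressing the derivatives of $g$. Hence (2) would hold.

## 5 Application to Maximum Likelihood Estimation

Theorem 4 excludes a path-independent descent in the entries of $x$. The full likelihood can nevertheless be treated in spectral coordinates, which Kume and Sei [4] also use. Write $x=O\operatorname{diag}(\lambda)O^T$ and $y=\eta\,O^T$, with $O$ orthogonal. The target function becomes

$$g=F(\operatorname{diag}\lambda,\eta)\,e^{-l(x,y)},$$

and $O$ occurs only in the elementary second factor.

**Algorithm 2.** (Path-independent holonomic gradient descent.)

1. Choose $0<h<1/r$ and a starting point $(O,\lambda,\eta)$. Evaluate $G_h$ there.
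2. Change $O$, or move $(\lambda,\eta)$ along a path in the grid. In the second case update the vector by Algorithm 1.
3. Obtain $F_h$ from (10), and accept the move if $F_he^{-l}$ decreases. Return to step 2.

For almost every starting point, no denominator or determinant vanishes anywhere on the grid. Assume exact arithmetic and exact initial values. By Theorem 3, the value computed at each point is then

$$F_he^{-l}=g\,\big(1+O(h^2)\big).$$

For fixed $n$ and $r$, the constant depends only on a bound for the final $(\lambda,\eta)$. It does not depend on the path or on the number of steps. This remains true when the path crosses the singular hyperplanes $\lambda_i=\lambda_j$ of (8). Recomputing the integrals during the descent would change nothing.

An error in the initial vector also propagates independently of the path. We have not analyzed rounding errors, and both kinds of error may be amplified near those hyperplanes. We report no numerical experiments.

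Two questions remain open. In rank greater than one, we have not determined when the local schemes of Theorem 1 can be combined into one rational scheme. Our obstructions also do not cover resonant multistep schemes.

## 6 Appendix: Facts Used in the Proofs

**Fact A.** Delete finitely many edges from a Cayley graph of $\mathbf Z^k$, $k\geq2$, with a finite generating set. Then one component contains all but finitely many vertices. Indeed, each unit coordinate step is a path of bounded length in the graph, and the complement of a large cube is connected by unit steps.

**Fact B** ([11, Chapter VII, §4]). Let $B$ be a normal Noetherian domain. For each prime $\mathfrak q$ of height one, let $L_{\mathfrak q}$ be a $B_{\mathfrak q}$-lattice in $\operatorname{Frac}(B)^M$, equal to $B_{\mathfrak q}^M$ for all but finitely many $\mathfrak q$. Then $\bigcap L_{\mathfrak q}$ is a finitely generated reflexive module whose localization at $\mathfrak q$ is $L_{\mathfrak q}$. If $B$ is regular local of dimension two, this module is free, by the Auslander-Buchsbaum formula.

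**Fact C.** Over an algebraically closed field of characteristic zero, let $N\geq2$ and $r\neq0$. The quotient of the Weyl algebra by the left ideal generated by $t^Tt-r^2$ and all $t_i\partial_{t_j}-t_j\partial_{t_i}$ is simple. Indeed, near the smooth connected quadric $t^Tt=r^2$, these vector fields generate all fields that kill $t^Tt$. By Kashiwara's equivalence [12, Theorem 1.6.1], the module corresponds to a connection of rank one on the quadric.

**Fact D** (Rellich; [13, Chapter II, Theorem 6.1]). If $x_0$ and $x_1$ are real symmetric, the eigenvalues of $x_1+\tau x_0$ can be chosen holomorphic near every real $\tau$.

**Fact E.** A differential module over a differential field is called trivial if it has a basis of horizontal vectors. It is then a direct sum of copies of one simple module, so all its subquotients are trivial.
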